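# One Synapse at a Time: A Short Proof of the Senn–Fusi Convergence Theorem for Bounded Synapses

Claude

*Autonomous unpublished manuscript*

**A synapse that saturates erases part of its past whenever it is modified. Senn and Fusi proved that a neuron with multiplicatively saturating synapses and a stop-learning rule nevertheless learns any set of bounded, nonnegative patterns that is linearly separable with a positive margin, provided that there is global inhibition and that the threshold, the learning margin, and the learning rate are suitably scaled down. Here we give a shorter proof of this theorem, with the same hypotheses and a slightly smaller bound on the number of updates. The original analysis of forgetting, which uses pattern-dependent norms and distinguishes two regimes, is replaced by the inequality $4ab\le(a+b)^2$ at each synapse. The same calculation shows that the thresholds may be scaled by any factor below eight times the original limit if learning is slow enough. An example with two synapses shows that the number eight cannot be increased in general.**

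## 1 Introduction

The classical perceptron converges on separable patterns because every correction brings its weights closer to a suitably scaled solution. This argument goes back to Ridgway (1962; see Block & Levin, 1970, and Bauschke & Tung, 2026), and it amounts to expanding one square. It uses the fact that each correction is parallel to the pattern that caused it. Saturating synapses do not have this property: each component of the correction is multiplied by the distance of that synapse from its bound, and the resulting step can lead away from the solution.

Senn and Fusi (2005a) showed that global inhibition, small thresholds, and slow learning restore convergence on separable patterns. They treated the related stochastic rule for binary synapses separately (Senn & Fusi, 2004, 2005b). Their proof of the deterministic theorem is the simplest earlier one that we know. Most of its work goes into the forgetting caused by saturation. This is estimated by the Cauchy–Schwarz inequality in a norm that changes with the pattern, and separate arguments are given according to whether the weight vector is longer or shorter than the solution in that norm.

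We show that these steps can be removed. We keep the distance to the scaled solution and the classical margin inequality, but we look at forgetting one synapse at a time. The effective weight of a synapse and its remaining error add up to a number that never changes, namely its target value. The harm done by forgetting is proportional to their product, and a product of two numbers with a given sum is bounded above. The proof then consists once more of expanding one square. It is given in full in appendix A.1 and relies on no other result.

## 2 The Model

We use the model of Senn and Fusi (2005a), with the conventions of their appendix. Products, absolute values, and inequalities of vectors are taken component by component, and a scalar stands for the corresponding constant vector. The average over synapses is written $\langle x\rangle=\frac1N\sum_{j=1}^N x_j$.

**2.1 Neuron Model.** An input pattern $\xi\in[0,R]^N$ reaches the neuron through excitatory weights $G\in[0,1]^N$ and through a fixed global inhibitory weight $g_I\in(0,1)$. The neuron is active when the current
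$$h=\langle \xi\,(G-g_I)\rangle$$
exceeds a threshold $\theta_\circ$. We put $\bar g_I=\min\{g_I,1-g_I\}$.

**2.2 Training Protocol.** Patterns from two classes $C^\pm\subset[0,R]^N$ arrive in an arbitrary order. The desired output is $y=1$ on $C^+$ and $y=0$ on $C^-$. The classes are *linearly $(\delta+\epsilon)$-separable with threshold $\theta$*, where $\theta\in\mathbf R$, $\delta\ge0$, and $\epsilon>0$, if some $S\in\mathbf R^N$ with $\langle S^2\rangle=1$ satisfies
$$
\langle\xi S\rangle>\theta+\delta+\epsilon\quad\text{on }C^+,\qquad
\langle\xi S\rangle<\theta-\delta-\epsilon\quad\text{on }C^-. \tag{2.1}
$$

**2.3 Synaptic Dynamics.** Fix a learning margin $\delta_\circ\ge0$ and a learning rate $q>0$. A presentation counts as an *update* if
$$
y=1\text{ and }h\le\theta_\circ+\delta_\circ,\qquad\text{or}\qquad y=0\text{ and }h\ge\theta_\circ-\delta_\circ. \tag{2.2}
$$
The weights are then replaced by
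$$
G'=G+q\,\xi\,(y-G). \tag{2.3}
$$
Other presentations leave them unchanged. Equation 2.3 describes both potentiation by $q\xi(1-G)$ and depression by $q\xi G$.

## 3 Results

**3.1 Learning Stops Under the Original Hypotheses.** Suppose that the classes satisfy equation 2.1 and that the neuron uses $\theta_\circ=\varrho\theta$ and $\delta_\circ=\varrho\delta$, with
$$
0<\varrho\le\frac{\epsilon\bar g_I}{2R},\qquad 0<q\le\frac{\varrho\epsilon\bar g_I}{2R^2}. \tag{3.1}
$$
Theorem 1 of Senn and Fusi (2005a) states that at most $6/(q\varrho\epsilon\bar g_I)$ updates occur, whatever the initial weights and the order of presentation. We prove this statement with 4 in place of 6 (theorem 1 in the appendix).

**3.2 Sketch of the Proof.** Let $W=G-g_I$ be the effective weights, and let $D=\varrho S-W$ be their error with respect to the scaled solution. The step in equation 2.3 is a perceptron step $q(y-g_I)\xi$ plus a decay $-q\xi W$. When we expand the change of $\langle D^2\rangle$, the decay produces one term that is absent from the classical proof, namely $2q\langle\xi WD\rangle$. But $W+D=\varrho S$, so that
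$$
WD\le\tfrac14(W+D)^2=\tfrac14\varrho^2S^2
$$
at every synapse and in every state. The extra term is therefore at most $qR\varrho^2/2$, whereas the perceptron step gains at least $2q\varrho\epsilon\bar g_I$. The loss is quadratic in $\varrho$ and the gain is linear, so the gain prevails for small $\varrho$.

**3.3 The Short Estimate Gives the Best Constant.** Comparing these two terms shows that sufficiently slow learning converges whenever $\varrho<4\epsilon\bar g_I/R$. This range is eight times as wide as the one in equation 3.1. For every constant larger than 4, the corresponding statement fails already for two synapses, two patterns, and $g_I=1/2$: at arbitrarily small learning rates, there are initial weights from which the updates never end (theorem 2). The weights in this example oscillate around the point $W=D$, where the inequality above is an equality. This supplement is not needed for theorem 1.

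## 4 Discussion

**4.1 Forgetting Need Not Be Divided into Regimes.** The quantity $\langle D^2\rangle$, the margin inequality, and the view of saturation as a decay toward $g_I$ are all present in Senn and Fusi (2005a). What we remove is the part of their proof that is specific to saturation. It consists of three consecutive steps (their equations A.1 to A.4): the passage to norms weighted by $\sqrt\xi$ with the Cauchy–Schwarz inequality, the regime in which forgetting helps, and the regime in which it may hurt. One scalar inequality replaces all three and gives a bound on the loss that is four times smaller. Our proof also verifies that the weights stay in $[0,1]$ and that the initial error is bounded by an absolute constant. The original proof uses both facts without deriving them.

The scalar inequality also says where forgetting does harm. The product $W_jD_j$ is positive only when $G_j$ lies strictly between the inhibitory weight $g_I$ and its target $g_I+\varrho S_j$. Outside this short interval, the decay points toward the target, even for a synapse close to one of its bounds.

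**4.2 Saturation Is a Nonuniform Weight Decay.** Bounding the effect of weight decay by the squared norm of a comparison vector is a familiar idea in regularized online learning (see, e.g., Kivinen, Smola, & Williamson, 2004), and our estimate is a componentwise form of it. Panagiotakopoulos and Tsampouka (2012) prove finite convergence for a margin perceptron whose weights all shrink by a common factor, which they absorb by rescaling the weight vector. Here the factor $1-q\xi_j$ depends on both the synapse and the pattern, so no common rescaling removes it. This dependence is harmless in our proof, because an inequality that holds at each synapse can be multiplied by any nonnegative input before averaging.

## Appendix

**A.1 Convergence Theorem for Bounded Synapses.** The following is the theorem of Senn and Fusi (2005a), with a smaller constant in the conclusion.

**Theorem 1.** *Let $C^\pm\subset[0,R]^N$ be linearly $(\delta+\epsilon)$-separable with threshold $\theta\in\mathbf R$, where $\delta\ge0$ and $\epsilon>0$. Let $g_I\in(0,1)$, $0<\varrho\le\epsilon\bar g_I/(2R)$, and $0<q\le\varrho\epsilon\bar g_I/(2R^2)$, and put $\theta_\circ=\varrho\theta$ and $\delta_\circ=\varrho\delta$. Then for every initial state $G^0\in[0,1]^N$ and every sequence of patterns from the two classes, the dynamics 2.2–2.3 makes at most $4/(q\varrho\epsilon\bar g_I)$ updates.*

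In particular, if every pattern is presented infinitely often, the final weights satisfy $h>\theta_\circ+\delta_\circ$ on $C^+$ and $h<\theta_\circ-\delta_\circ$ on $C^-$.

**Proof.** Put $W=G-g_I$, $D=\varrho S-W$, and $\gamma=\varrho\epsilon\bar g_I$. The hypotheses on $\varrho$ and $q$ say that $R\varrho^2\le\gamma/2$ and $qR^2\le\gamma/2$.

*The margin.* By equations 2.1 and 2.2, the number $\langle\xi D\rangle=\varrho\langle\xi S\rangle-h$ lies above $\varrho\epsilon$ at an update with $y=1$, and below $-\varrho\epsilon$ at an update with $y=0$. Every update therefore satisfies
$$
(y-g_I)\langle\xi D\rangle\ge\gamma. \tag{A.1}
$$

*The range of the variables.* We may assume that an update occurs. At the first one, $|D|\le1+\varrho|S|$. Since $\langle|S|\rangle\le\langle 1+S^2\rangle/2=1$, equation A.1 gives $\gamma\le R(1+\varrho)$. Thus $\varrho^2$ and $qR$ are both at most $(1+\varrho)/2$, which forces $\varrho\le1$ and $qR\le1$. Hence $\langle D^2\rangle\le(1+\varrho)^2\le4$ initially, and the weights stay in $[0,1]$, each $G_j'$ being a convex combination of $G_j$ and $y$.

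*Every update reduces the error.* An update replaces $D$ by $D'=D-q\xi(y-G)$, where $y-G=(y-g_I)-W$. Using equation A.1, the inequality $4WD\le(W+D)^2=\varrho^2S^2$, and $|y-G|\le1$ for the three terms in turn, together with $0\le\xi\le R$, we get
$$
\begin{aligned}
\langle D'^2\rangle-\langle D^2\rangle
&=-2q\,(y-g_I)\langle\xi D\rangle+2q\,\langle\xi WD\rangle+q^2\langle\xi^2(y-G)^2\rangle\\
&\le-2q\gamma+\tfrac12\,qR\varrho^2+q^2R^2 .
\end{aligned}\tag{A.2}
$$
By the hypotheses, the last expression is at most $-q\gamma$. Since $\langle D^2\rangle$ starts at no more than 4 and is never negative, there are at most $4/(q\gamma)$ updates. ∎

**A.2 The Largest Admissible Scaling Factor.** Equation A.2 also determines how far the condition on $\varrho$ can be relaxed.

**Theorem 2.** *Consider the setting of theorem 1 without its upper bounds on $\varrho$ and $q$.*

*(a) If $qR\le1$ and $\kappa=2\varrho\epsilon\bar g_I-R\varrho^2/2-qR^2>0$, then at most $(1+\varrho)^2/(q\kappa)$ updates occur. These conditions hold for all sufficiently small $q$ whenever $\varrho<4\epsilon\bar g_I/R$.*

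*(b) For every $c>4$, there is a separable task with $N=2$, $R=1$, $g_I=1/2$, $\delta>0$, and one pattern in each class, with the following property. For $\varrho=c\,\epsilon\bar g_I/R$ and every $q\in(0,1]$, there is an initial state in $[0,1]^2$ from which alternating presentation of the two patterns causes an update at every step.*

Part b shows that the constant 4 cannot be increased in a statement covering all tasks and all $g_I$. It concerns the failure to reach the learning margin, and it does not exclude a larger range of $\varrho$ for a particular task.

**Proof.** *Convergence below the limit.* Equation A.1 uses no upper bound on $\varrho$ or $q$, and equation A.2 needs only that the weights stay in $[0,1]$, which follows from $qR\le1$. So $\langle D^2\rangle$ starts at no more than $(1+\varrho)^2$ and falls by at least $q\kappa$ at each update.

*A cycle above the limit.* Put $b=4/c\in(0,1)$, and choose
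$$
\xi^+=(1,b),\qquad \xi^-=(b,1),\qquad S=(1,-1),\qquad\theta=0,
$$
$$
\delta=\frac{1-b}4,\qquad \varrho=\frac{1-b}{1+b},\qquad \epsilon=\frac{b\varrho}2 .
$$
Then $\varrho=c\,\epsilon\bar g_I/R$. Equation 2.1 holds for $C^\pm=\{\xi^\pm\}$, because $\langle\xi^\pm S\rangle=\pm2\delta$ and $\epsilon/\delta=2b/(1+b)<1$. In the state
$$
M=\frac12+\frac{\varrho S}2=\frac{(1,b)}{1+b}=1-\frac{(b,1)}{1+b},
$$
the patterns $\xi^\pm$ produce the currents $\pm\varrho\delta=\pm\delta_\circ$. Now set
$$
Z=1+b-qb,\qquad A=1-\frac{(b,1)}Z,\qquad B=\frac{(1,b)}Z .
$$
Since $1\le Z\le1+b$, we have $0\le A\le M\le B\le1$. The current is increasing in each weight, so $\xi^+$ causes an update in state $A$, and $\xi^-$ causes an update in state $B$. Finally,
$$
q\,\xi^+(1-A)=q\,\xi^-B=\frac{qb}Z\,(1,1)=B-A .
$$
The first update thus takes $A$ to $B$, and the second takes $B$ back to $A$. Starting from $G^0=A$ with $\xi^+$, the cycle repeats forever. ∎

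## References

Bauschke, H. H., & Tung, T. T. (2026). *Finite convergence of a generalized perceptron algorithm*. arXiv:2604.22265.

Block, H. D., & Levin, S. A. (1970). On the boundedness of an iterative procedure for solving a system of linear inequalities. *Proceedings of the American Mathematical Society*, *26*, 229–235.

Kivinen, J., Smola, A. J., & Williamson, R. C. (2004). Online learning with kernels. *IEEE Transactions on Signal Processing*, *52*, 2165–2176.

Panagiotakopoulos, C., & Tsampouka, P. (2012). *The role of weight shrinking in large margin perceptron learning*. arXiv:1205.4698.

Ridgway, W. C. (1962). *An adaptive logic system with generalizing properties*. Doctoral dissertation, Stanford University.

Senn, W., & Fusi, S. (2004). Slow stochastic learning with global inhibition: A biological solution to the binary perceptron problem. *Neurocomputing*, *58–60*, 321–326.

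Senn, W., & Fusi, S. (2005a). Learning only when necessary: Better memories of correlated patterns in networks with bounded synapses. *Neural Computation*, *17*, 2106–2138.

Senn, W., & Fusi, S. (2005b). Convergence of stochastic learning in perceptrons with binary synapses. *Physical Review E*, *71*, 061907.
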